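# Overshoot of prescribed step sizes for variational inequalities over split monotone inclusions, with application to bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian's inertial algorithm solves a variational inequality over the solution set of a split monotone inclusion problem without knowing the Lipschitz constant $l$ of the strongly monotone upper-level operator. We determine how much the error can grow before convergence begins. For a majorant $M$ of regular growth, the step sizes can be chosen to make this overshoot $O(M(l))$ if and only if $\int_1^\infty l^{-2}\log M(l)\,dl=\infty$. The condition is necessary for every convergent method that combines operator values with coefficients fixed in advance, whatever its memory or inertia. For strongly convex bilevel programming the exponent $-2$ becomes $-3/2$, and we give an inertial algorithm attaining this threshold. We also show that self-adaptive lower-level steps which start $\kappa$ times too large can cause growth exponential in $\kappa^2$, when the number of constraints is of order $\kappa^2$.

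*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25, 41A10.

*Keywords.* Split monotone variational inclusion, hybrid steepest descent, bilevel programming, lower bound, logarithmic integral.

## 1. Introduction

A recurring task in optimization and signal recovery is to select one point from the solution set of another problem. Such a selection is described by a variational inequality. For a nonempty closed convex subset $C$ of a real Hilbert space $\mathcal H$ and an operator $F:\mathcal H\to\mathcal H$, we write
$$VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$

In split problems, some constraints are imposed in a second Hilbert space $\mathcal K$. These problems go back to Censor and Elfving [6] and were extended to monotone inclusions by Moudafi [12]. Eslamian [7] studied the problem of finding
$$x^*\in VI(\Omega,F),\qquad \Omega=\bigcap_{i=1}^m (A_i+B_i)^{-1}(0)\cap T_i^{-1}(G_i^{-1}0).\tag{1}$$
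Throughout, $T_i:\mathcal H\to\mathcal K$ is bounded, linear and nonzero, $B_i$ and $G_i$ are maximal monotone, and $A_i$ is monotone and $L_i$-Lipschitz continuous. The operator $F$ is $l$-Lipschitz continuous and $\delta$-strongly monotone, with $0<\delta\le l$. We assume $\Omega\ne\emptyset$, so that $x^*$ exists and is unique.

The algorithm of [7] combines inertia, the step size of López et al. [10], Tseng's splitting [16] with the step rule of Gibali and Thong [8], and Yamada's step $I-\beta_nF$ [18]. It converges strongly, and [7, Remark 3.2] stresses that it uses none of the constants $\|T_i\|$, $L_i$, $l$, $\delta$. The Lipschitz constants can be ignored because the corresponding steps eventually become small enough. Until then the iterates may move away from $x^*$. We call the factor by which the error can grow the *overshoot*.

For gradient methods with steps of power type, exponential factors appear in the upper bounds of Bach and Moulines [2]. Yang et al. [19] proved that such a factor is unavoidable for polynomially decaying steps, and that adaptive methods escape it. Acceleration by step sizes under an unknown smoothness constant is studied in [15]. Arjevani and Shamir [1] proved rate lower bounds for *oblivious* methods, whose coefficients are fixed in advance. To our knowledge, the smallest overshoot compatible with convergence has not been determined, either over all step sizes or over all oblivious methods.

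In this paper we determine it. For majorants $M$ that are regular in the sense of Definition 2.1, we prove the following.

- The steps of [7] can be chosen to give overshoot $O(M(l))$ if and only if $\int_1^\infty l^{-2}\log M(l)\,dl=\infty$. No convergent oblivious method does better (Theorem 3.4). Thus $\exp(l/\log l)$ is attainable, while $\exp(l/\log^{1+\epsilon}l)$ is not.
- For bilevel programming with a smooth strongly convex objective, the criterion is $\int_1^\infty l^{-3/2}\log M(l)\,dl=\infty$ (Theorem 4.2). It is attained by an inertial algorithm that needs $\sum\sqrt{\beta_n}=\infty$ in place of $\sum\beta_n=\infty$.

We also relate overshoot to speed. On unconstrained problems, an oblivious method with overshoot $O(e^{\mu l})$ cannot have a worst-case decay exponent above $2\mu\delta/\pi$, and harmonic steps attain this exponent (Corollary 3.6).

Finally, we bound the cost of not knowing the $L_i$ and show that it can be exponential in $\sum_i a_i(\lambda_{1,i}L_i)^2$, where the $a_i$ are the weights and the $\lambda_{1,i}$ the initial steps. If the adaptation parameters $\gamma_i$ stay away from $1$, finiteness of this sum decides whether the theorem of [7] extends to countably many constraints (Theorem 4.4).

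The analytic tools are classical. Theorem 3.3 uses the necessity argument from Bernstein's weighted approximation problem, and Lemma 2.7 is modelled on constructions from the theory of quasi-analytic classes. For both, see [9].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, $J_\lambda^B=(I+\lambda B)^{-1}$, and $\log^\pm t=\max\{\pm\log t,0\}$. Standard facts on monotone operators and Moreau envelopes are taken from [3].

**Definition 2.1.** A *majorant* is a nondecreasing function $M:(0,\infty)\to[1,\infty)$. It is *regular* if, for large $t$, $\log M(t)$ is a convex function of $\log t$ and $t^{-2}\log M(t)$ is nonincreasing. For $\sigma\in\{\frac12,1\}$ and a positive sequence $\beta=\{\beta_n\}$, put
$$I_\sigma(M)=\int_1^\infty\frac{\log M(t)}{t^{1+\sigma}}\,dt,\qquad M_\beta(t)=\prod_{n\ge1}(1+\beta_n^2t^2)^{1/2}.$$

If $\sum\beta_n^2<\infty$, then $M_\beta$ is itself a regular majorant.

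**Definition 2.2** (cf. [1]). An *oblivious method* for the equation $Fx=0$, which is problem (1) with $\Omega=\mathcal H$, is a scheme
$$w_n=x_1-\sum_{k<n}h'_{n,k}Fw_k,\qquad x_{n+1}=x_1-\sum_{k\le n}h_{n,k}Fw_k,$$
whose real coefficients are fixed in advance.

This class contains the heavy ball, Nesterov, extragradient, anchored and averaged schemes with prescribed parameters.

Identify $\mathbb R^2$ with $\mathbb C$ and let $F_zx=zx$, where $\operatorname{Re}z>0$. This operator is $(\operatorname{Re}z)$-strongly monotone and $|z|$-Lipschitz continuous, and it is a gradient when $z$ is real. By induction, an oblivious method applied to $F_z$ gives
$$x_{n+1}=R_n(z)x_1,\qquad \deg R_n\le n,\qquad R_n(0)=1,\tag{2}$$
where the polynomial $R_n$ depends only on the method.

**Lemma 2.3** ([9, Chapter III]). *For $\delta>0$, let $\omega$ be the probability measure $\delta\,dt/(\pi(\delta^2+t^2))$ on $\mathbb R$. Every nonzero complex polynomial $Q$ satisfies $\log|Q(\mathrm i\delta)|\le\int\log|Q|\,d\omega$. In particular, if $Q(\mathrm i\delta)=1$, then*
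$$\int\log^-|Q|\,d\omega\le\int\log^+|Q|\,d\omega.$$

**Lemma 2.4** (Bernstein, see [14, Section 5.5]). *If $Q$ is a complex polynomial of degree at most $n$, and $t$ is real with $|t|\ge r>0$, then $|Q(t)|\le(2|t|/r)^n\max_{[-r,r]}|Q|$.*

**Lemma 2.5** ([4]). *Let $H$ be convex with a $(1/\beta)$-Lipschitz gradient, and let $x=w-\beta\nabla H(w)$. Then, for every $u$,*
$$H(x)\le H(u)+\frac{\|w-u\|^2-\|x-u\|^2}{2\beta}.$$

**Lemma 2.6** ([17]). *Let $d_n\ge0$ and $d_{n+1}\le(1-\eta_n)d_n+\eta_n\xi_n+\zeta_n$. If $\eta_n\in[0,1]$, $\sum\eta_n=\infty$, $\limsup\xi_n\le0$, $\zeta_n\ge0$ and $\sum\zeta_n<\infty$, then $d_n\to0$.*

The next lemma turns a majorant into step sizes.

**Lemma 2.7.** *Let $M$ be regular, $I_\sigma(M)=\infty$ and $q\ge1$. There are a nonincreasing sequence $\{\beta_n\}\subset(0,1)$ and a constant $C$ such that $\sum\beta_n^\sigma=\infty$, $\sum\beta_n^2<\infty$ and*
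$$\big[(1+t^2)M_\beta(t)\big]^q\le CM(t)\qquad(t>0).$$

*Proof.* Put $\psi=\log M$ and $\phi(t)=\psi(t)/t^2$. Choose $t_0\ge1$ in the interior of the range where $M$ is regular, with $\psi(t_0)>0$. We first find a nonincreasing sequence $\{b_n\}\subset(0,1)$ and a constant $C_0$ with
$$\sum b_n^\sigma=\infty,\qquad \log M_b(t)\le C_0\psi(t)\quad(t\ge t_0).\tag{3}$$
If $\lim_{t\to\infty}\phi(t)>0$, take $b_n=1/(n+1)$.

Otherwise choose $t_j>t_0$ with $\phi(t_j)=4^{-j}\phi(t_0)$ for $j\ge1$. Since $\psi$ is nondecreasing, $t_j\ge2t_{j-1}$. Let $N(t)=t\psi'_+(t)$. By regularity, $N$ is nondecreasing and $0\le N\le2\psi$. Write $\psi_j=\psi(t_j)$ and $N_j=N(t_j)$. We claim that
$$\psi_j-\psi_{j-1}\le2N_j.\tag{4}$$
Indeed, for $t=\max\{t_{j-1},t_j/4\}$, convexity gives $\psi_j-\psi(t)\le N_j\log4$. If $t=t_{j-1}$, this proves (4). Otherwise $\psi(t)\le\phi(t_{j-1})t_j^2/16=\psi_j/4$, so $\psi_j\le\frac43N_j\log4\le2N_j$.

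We have $\sum_{j\ge k}t_j^{-\sigma}\le4t_k^{-\sigma}$. Hence, for every nonnegative nondecreasing sequence $\{d_j\}$, the series $\sum d_jt_j^{-\sigma}$ and $\sum(d_j-d_{j-1})t_j^{-\sigma}$ diverge together. Also
$$\int_{t_{j-1}}^{t_j}\psi(t)t^{-1-\sigma}\,dt\le\phi(t_{j-1})t_j^{2-\sigma}=4\psi_jt_j^{-\sigma}.$$
Thus $\sum\psi_jt_j^{-\sigma}=\infty$, and (4) gives $\sum N_jt_j^{-\sigma}=\infty$. Consequently $\sum\nu_jt_j^{-\sigma}=\infty$, where $\nu_j=\lfloor N_j\rfloor-\lfloor N_{j-1}\rfloor$.

Let $\{b_n\}$ list the numbers $1/t_j$, $j\ge1$, with multiplicities $\nu_j$. Since $\sum_{t_j\le r}\nu_j\le N(r)$ and $\nu_j\le2\psi_j$, for $t\ge t_0$ we get
$$\begin{aligned}\log M_b(t)&\le\sum_{t_j\le t}\nu_j\Big(\frac12+\log\frac t{t_j}\Big)+\frac{t^2}2\sum_{t_j>t}\frac{\nu_j}{t_j^2}\\&\le\frac{N(t)}2+\int_{t_0}^t\frac{N(r)}r\,dr+t^2\sum_{t_j>t}\phi(t_j)\le4\psi(t).\end{aligned}$$
This proves (3).

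Now take an integer $p\ge qC_0$ and set $\beta_n=b_{p(n+2)}$. Since $\{b_n\}$ is nonincreasing, $\sum\beta_n^\sigma=\infty$, and for $t\ge t_0$
$$b_{2p}^2(1+t^2)M_\beta(t)\le\prod_{n\ge1}(1+b_{pn}^2t^2)^{1/2}\le M_b(t)^{1/p}\le M(t)^{1/q}.$$
In particular $\sum\beta_n^2<\infty$. The left side is bounded for $t<t_0$, which completes the proof. $\square$

## 3. The algorithm and its overshoot

In this section we bound the overshoot of the algorithm of [7] and then examine the sharpness of the bound. Given $x_0,x_1\in\mathcal H$, the algorithm is
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ r_{n,i}=(I-J^{G_i}_{s_{n,i}})T_iw_n,\qquad z_{n,i}=w_n-\tau_{n,i}T_i^*r_{n,i},\\ u_{n,i}=J^{B_i}_{\lambda_{n,i}}(z_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\ v_{n,i}=u_{n,i}+\lambda_{n,i}(A_iz_{n,i}-A_iu_{n,i}),\\ y_n=\sum_ia_iv_{n,i},\qquad x_{n+1}=y_n-\beta_nFy_n,\end{cases}\tag{5}$$
where $\lambda_{1,i}>0$, $\gamma_i\in(0,1)$ and
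$$\tau_{n,i}=\frac{\rho_{n,i}\|r_{n,i}\|^2}{\|T_i^*r_{n,i}\|^2},\qquad\lambda_{n+1,i}=\min\Big\{\lambda_{n,i},\frac{\gamma_i\|z_{n,i}-u_{n,i}\|}{\|A_iz_{n,i}-A_iu_{n,i}\|}\Big\}.$$
If a denominator vanishes, then $\tau_{n,i}=0$ or $\lambda_{n+1,i}=\lambda_{n,i}$, respectively. The parameters are always assumed to satisfy:

- (i) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (ii) $a_i>0$ and $\sum a_i=1$;
- (iii) $s_{n,i}>0$ and $\liminf_ns_{n,i}>0$;
- (iv) $\rho_{n,i}\in(0,2)$ and $\inf_n\rho_{n,i}(2-\rho_{n,i})>0$;
- (v) $\alpha_n\in[0,\alpha]$ is chosen from the past iterates so that $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$, where $\varepsilon_n/\beta_n\to0$.

Under these conditions $x_n\to x^*$ [7, Theorem 3.1]. By [7, (11)–(12)], $T_i^*r_{n,i}=0$ only if $r_{n,i}=0$, and
$$\|z_{n,i}-x^*\|^2\le\|w_n-x^*\|^2-\rho_{n,i}(2-\rho_{n,i})\frac{\|r_{n,i}\|^4}{\|T_i^*r_{n,i}\|^2},\tag{6}$$
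with $0/0=0$. We put
$$e_n=\|x_n-x^*\|,\quad c=\sup_n\frac{\varepsilon_n}{\beta_n},\quad\kappa_i=\lambda_{1,i}L_i,\quad\Gamma=\exp\Big(\sum_{i:\,\kappa_i>1}\frac{a_i\kappa_i^2}{1-\gamma_i^2}\Big).$$

**Lemma 3.1.** *There are numbers $c_{n,i}\in[0,\kappa_i^2]$, only finitely many of them nonzero for each $i$, such that*
$$\|v_{n,i}-x^*\|\le(1+c_{n,i})\|w_n-x^*\|.$$
*The numbers $\Gamma_n=1+\sum_ia_ic_{n,i}$ satisfy $\sum_n(\Gamma_n-1)\le\log\Gamma$. In particular, $\|y_n-x^*\|\le\Gamma_n\|w_n-x^*\|$ and $\prod_n\Gamma_n\le\Gamma$.*

*Proof.* Fix $n,i$ and omit these indices. Put $k=\lambda L$ and $\chi=\|v-u\|/\|z-u\|\le k$, with $\chi=0$ if $z=u$. Since $(z-v)/\lambda\in(A+B)u$, we have $\langle z-v,u-x^*\rangle\ge0$. This is Tseng's inequality
$$\|v-x^*\|^2\le\|z-x^*\|^2+(\chi^2-1)\|z-u\|^2.\tag{7}$$
If $\chi\le1$, then by (6) we may take $c_{n,i}=0$.

Suppose that $\chi>1$, which requires $\kappa_i>1$. Put $d=z-u$, $e=z-x^*$ and $h=\lambda(Az-Ax^*)$. Monotonicity of $B$ gives $\langle d-h,e-d\rangle\ge0$, so $d$ lies in the ball with diameter $[h,e]$. Hence
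$$\|d\|^2\le\tfrac14(\|h+e\|+\|h-e\|)^2\le\|h\|^2+\|e\|^2\le(1+k^2)\|e\|^2.$$
Now (7) gives $\|v-x^*\|\le k^2\|e\|$, and we take $c_{n,i}=k^2$. At such a step $\lambda_{n+1,i}=\gamma_i\lambda_{n,i}/\chi\le\gamma_i\lambda_{n,i}$. Therefore only finitely many such steps occur, and $\sum_nc_{n,i}\le\kappa_i^2/(1-\gamma_i^2)$. $\square$

**Theorem 3.2.** *Every sequence generated by (5) satisfies*
$$\|x_n-x^*\|\le\Gamma M_\beta(l)\Big(\|x_1-x^*\|+(1+l^2)\frac{\|Fx^*\|+c}{\delta}\Big).\tag{8}$$
*Whatever the rule for $\alpha_n$, the factor $M_\beta(l)$ cannot be replaced by a smaller number independent of $\delta$.*

*Proof.* The map $I-\beta_nF$ is Lipschitz continuous with constant $q_n=(1-2\delta\beta_n+l^2\beta_n^2)^{1/2}$. Lemma 3.1 gives
$$e_{n+1}\le q_n\Gamma_n(e_n+c\beta_n)+\beta_n\|Fx^*\|.\tag{9}$$
Let $p_n=(1+l^2\beta_n^2)^{1/2}$ and $\eta_n=\delta\beta_n/(1+l^2)\in(0,1)$. Then $q_n\le p_n(1-\delta\beta_n/p_n^2)\le p_n(1-\eta_n)$. With $\Pi_n=\prod_{k<n}p_k\Gamma_k\ge1$, it follows that
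$$\frac{e_{n+1}}{\Pi_{n+1}}\le(1-\eta_n)\frac{e_n}{\Pi_n}+\eta_n(1+l^2)\frac{\|Fx^*\|+c}\delta.$$
Induction and $\Pi_n\le\Gamma M_\beta(l)$ yield (8).

For sharpness take $A_i=B_i=G_i=0$, with $L_i$ small enough that $\Gamma=1$. Let $F=F_z$ with $|z|=l$. Then $x_{n+1}=(1-\beta_nz)w_n$ and $|w_n-x_n|\le\varepsilon_n$. For fixed $n$ we obtain
$$\frac{x_{n+1}}{x_1}\to\prod_{k\le n}(1-\beta_kz)\qquad\text{as }|x_1|\to\infty.\tag{10}$$
Let $z\to\mathrm il$, and then let $n\to\infty$. $\square$

We next show that no oblivious method avoids a factor of this kind. The method may depend on $\delta$, and $M$ need not be regular.

**Theorem 3.3.** *Fix $\delta>0$ and a majorant $M$. For $t\in\mathbb R$ put $z_1(t)=\delta+\mathrm it$ and $z_{1/2}(t)=\delta+t^2/\delta$. Let $\sigma\in\{\frac12,1\}$. Suppose that an oblivious method satisfies $|x_n|\le M(|z|)|x_1|$, for all $n$, on every $F_z$ with $z=z_\sigma(t)$. If $I_\sigma(M)<\infty$, then for almost every $t$ the iterates do not converge to the solution $0$ unless $x_1=0$.*

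*Proof.* By (2), the polynomials $Q_n(t)=R_n(z_\sigma(t))$ satisfy $Q_n(\mathrm i\delta)=1$. Lemma 2.3 gives
$$\int\log^-|Q_n|\,d\omega\le\int\log M(|z_\sigma(t)|)\,d\omega(t).$$
Since $|z_\sigma(t)|=O(|t|^{1/\sigma})$ at infinity, a change of variable and $I_\sigma(M)<\infty$ show that the right side is finite. By Fatou's lemma, $\liminf_n\log^-|Q_n(t)|<\infty$ for almost every $t$. For these $t$ we have $Q_n(t)\not\to0$. $\square$

**Theorem 3.4.** *For a regular majorant $M$, the following are equivalent.*

*(a) $\displaystyle\int_1^\infty\frac{\log M(l)}{l^2}\,dl=\infty$.*

*(b) There are a sequence $\{\beta_n\}$ satisfying (i) and a constant $C$ such that, for every problem (1) and every choice of the other parameters, algorithm (5) satisfies*
$$\sup_{n\ge1}\|x_n-x^*\|\le C\,\Gamma M(l)\Big(\|x_1-x^*\|+\frac{\|Fx^*\|+c}\delta\Big).$$

*(c) Some oblivious method converges to the zero $x^*$ of every strongly monotone Lipschitz operator $F$ and satisfies $\sup_n\|x_n-x^*\|\le CM(l)\|x_1-x^*\|$, with $C$ independent of $F$ and $x_1$.*

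*Proof.* Lemma 2.7 with $\sigma=q=1$ and Theorem 3.2 show that (a) implies (b). Assume (b), and take $A_i=B_i=G_i=0$ and $\alpha_n=0$. Then (5) is the oblivious method $x_{n+1}=x_n-\beta_nFx_n$. We may take $\Gamma=1$ and let $c\to0$, which gives (c). Finally, Theorem 3.3 applied to $\max\{C,1\}M$ shows that (c) implies (a). $\square$

A small overshoot also forces slow convergence. If $Fx^*=0$ and $\alpha_n=0$, then (9) holds with $c=0$ and gives
$$e_{n+1}\le\Gamma e_1\prod_{k\le n}q_k\le\Gamma e_1\exp\Big(-\delta\sum_{k\le n}\beta_k+\frac{l^2}2\sum_{k\le n}\beta_k^2\Big).\tag{11}$$
The next theorem compares this with any oblivious method of the same overshoot.

**Theorem 3.5.** *Let $\beta_n>0$, $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. Put*
$$S_n=\sum_{k\le n}\beta_k+2\Big(n\sum_{k>n}\beta_k^2\Big)^{1/2}.$$
*Suppose that an oblivious method satisfies $|x_n|\le CM_\beta(|z|)|x_1|$, for all $n$, on every $F_z$ with $\operatorname{Re}z=\delta$. Then on one of these operators, for every $x_1\ne0$,*
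$$\limsup_{n\to\infty}\frac{\log|x_{n+1}|}{S_n}\ge-\delta.$$

*Proof.* Put $Q_n(t)=R_n(\delta+\mathrm it)$, $\zeta=\sum_{k>n}\beta_k^2$, $r=\sqrt{n/\zeta}$ and $C'=CM_\beta(\delta)\ge1$. Comparing factors shows that $M_\beta(|\delta+\mathrm it|)\le M_\beta(\delta)M_\beta(|t|)$. We use the hypothesis for $|t|\le r$ and Lemma 2.4 for $|t|>r$, and obtain
$$\log^+|Q_n(t)|\le\log C'+\frac12\sum_{k\le n}\log(1+\beta_k^2t^2)+\frac\zeta2\min\{t^2,r^2\}+n\mathbf 1_{\{|t|>r\}}\log\frac{2|t|}r.$$
Integrate the last three terms using $d\omega\le\delta\,dt/(\pi t^2)$ and $\int_0^\infty u^{-2}\log(1+u^2)\,du=\pi$. By Lemma 2.3,
$$\int\log^-|Q_n|\,d\omega\le\log C'+\delta\sum_{k\le n}\beta_k+\frac{2\delta}\pi\Big(\zeta r+\frac{n(1+\log2)}r\Big)\le\log C'+\delta S_n.$$
Since $S_n\to\infty$, Fatou's lemma gives
$$\int\liminf_n\frac{\log^-|Q_n(t)|}{S_n}\,d\omega(t)\le\delta.$$
As $\omega$ is a probability measure, the integrand is at most $\delta$ for some $t$. $\square$

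For $\beta_n=(n+1)^{-p}$ with $\frac12<p<1$, we have $S_n=O(\sum_{k\le n}\beta_k)$, so (11) is optimal up to a constant in the exponent. For harmonic steps the constant is exact.

**Corollary 3.6.** *Let $\mu>0$, $b=2\mu/\pi$, $\beta_n=b/(n+b)$ and $\alpha_n=0$. Whenever $Fx^*=0$, algorithm (5) satisfies*
$$e_n\le\Gamma\exp(\mu l)\,e_1\qquad\text{and}\qquad e_n=O(n^{-2\mu\delta/\pi}).$$
*If $r>2\mu\delta/\pi$, no oblivious method has both overshoot $O(\exp(\mu l))$ and error $O(n^{-r})$ on all $F_z$ with $\operatorname{Re}z=\delta$.*

*Proof.* We use the identity $\prod_n(1+b^2l^2/n^2)=\sinh(\pi bl)/(\pi bl)$. It gives $M_\beta(l)\le\exp(\mu l)$, so the first assertion follows from (11). For $b'>b$ and $\beta_n'=b'/n$, it also gives $\exp(\mu l)=O(M_{\beta'}(l))$. For this sequence $S_n=b'\log n+O(1)$, so Theorem 3.5 forces $r\le b'\delta$. Let $b'\downarrow b$. $\square$

It remains to examine $\Gamma$. Each constraint corrects its own step only after using it. The constraints can therefore become active one after another, and their overshoots multiply.

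**Theorem 3.7.** *Fix the constants $L_i$ and the parameters of (5). Suppose that $\{i:\kappa_i\ge4\}$ contains disjoint sets $\mathcal I_1,\dots,\mathcal I_p$ with $\sum_{i\in\mathcal I_j}a_i\kappa_i^2\ge9$ for each $j$. Then there is a problem (1) on the real line, with $F=I/3$ and $x^*=0$, for which $x_0=x_1=1$ gives $x_{p+1}\ge2^p$.*

*In particular, if $\kappa_i=\kappa\ge4$, $m=\lfloor\kappa^2/9\rfloor$ and $a_i=1/m$, the error can grow by the factor $2^{\lfloor\kappa^2/9\rfloor}$.*

*Proof.* Take $T_i=I$ and $B_i=G_i=0$, so that $z_{n,i}=w_n$. Consider one step from $w>0$ with $A=L(I-P_{[0,b]})$, $b\ge0$, and $k=\lambda L$. Then $u=w-\lambda Aw$ and $v=w-\lambda Au$.

If $u\le b$, then $v\ge w$. If $u>b$, then $w>b$ and $\lambda Au=k(1-k)(w-b)\le w/4$. Thus $v\ge\frac34w$ for every step size. If $k\ge4$ and $w\ge2b$, then $u\le-kw/4$, and so $v\ge(1+k^2/4)w$.

We now construct a run, with the convention $w_0=0$. For $i\in\mathcal I_j$, use the zero operator before time $j$, and from time $j$ on use
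$$A_i=L_i(I-P_{[0,w_{j-1}]}).\tag{12}$$
For all other indices use $A_i=0$.

Suppose that $w_j\ge2w_{j-1}$ and $w_j\ge x_j>0$, as is the case for $j=1$. The steps of the group $\mathcal I_j$ have not yet been reduced, so
$$y_j\ge\Big(\frac34+\frac14\sum_{i\in\mathcal I_j}a_i\kappa_i^2\Big)w_j\ge3w_j.$$
Hence $x_{j+1}=(1-\beta_j/3)y_j\ge2w_j$. Since $\alpha_{j+1}\ge0$, we also have $w_{j+1}\ge x_{j+1}$. Induction gives $x_{p+1}\ge2^p$.

The operator (12) vanishes at $w_1,\dots,w_{j-1}$. At those times it gives $u=v=w$ and leaves the step unchanged, just as the zero operator does. The constructed run is therefore a run of (5) for the fixed operators (12). For these operators $\Omega=\{0\}$. $\square$

**Remark 3.8.** For a fixed common value $\gamma_i=\gamma$, Theorems 3.2 and 3.7 show that the worst growth caused by the $A_i$, over all $m$ and all $\kappa_i\le\kappa$, is $\exp(\Theta(\kappa^2))$. With $\kappa=100$ and $1111$ constraints, the iterates can pass from $1$ to at least $2^{1111}$. In contrast, the unknown norms $\|T_i\|$ do not enter (8).

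**Remark 3.9.** Theorems 3.3 and 3.5 remain valid for random coefficients drawn independently of $F$, with $\mathbb E|x_n|$ in place of $|x_n|$. It suffices to apply the proofs to the polynomials $\mathbb ER_n$. The theorems do not cover methods that adapt their coefficients to observed values of $F$, such as line searches.

## 4. Application

We now treat bilevel programming, where the threshold is lower, and problems with countably many constraints.

### 4.1. Bilevel programming problem

Let $f_i$ and $g_i$, $1\le i\le m$, be proper lower semicontinuous convex functions on $\mathcal H$ and $\mathcal K$, respectively. Let $\Phi$ be $\delta$-strongly convex with an $l$-Lipschitz gradient. As in [7, Section 4.1], we seek the minimizer $x^*$ of $\Phi$ over
$$\Omega=\bigcap_i\big(\arg\min f_i\cap T_i^{-1}(\arg\min g_i)\big)\ne\emptyset.$$

Denote the Moreau envelopes with parameter $1$ by $\tilde f_i$ and $\tilde g_i$. With weights as in (ii), put
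$$\Psi(x)=\sum_ia_i\big[\tilde f_i(x)-\min f_i+\tilde g_i(T_ix)-\min g_i\big].$$
This convex function is nonnegative and vanishes exactly on $\Omega$. Its gradient
$$\nabla\Psi=\sum_ia_i\big[I-\operatorname{Prox}_{f_i}+T_i^*(I-\operatorname{Prox}_{g_i})T_i\big]$$
is Lipschitz continuous with constant $\Lambda=1+\max_i\|T_i\|^2$.

We apply Nesterov's method [13] to a varying combination of $\Phi$ and $\Psi$. This idea is used in [11, 5] with weights of power type. To reach the threshold we need general weights, such as $(n\log n)^{-2}$, together with a bound on the whole trajectory.

**Theorem 4.1.** *Let $\{\beta_n\}\subset(0,1)$ be nonincreasing, with $\sum\sqrt{\beta_n}=\infty$ and $\sum\beta_n^2<\infty$. Put*
$$t_n=1+\frac13\sum_{k\le n}\sqrt{\beta_k},\qquad\theta_n=\frac{\sqrt{\beta_n}}{t_n},\qquad\theta_0=1.$$
*Starting from $x_0=x_1$, let*
$$\begin{cases}w_n=x_n+\theta_n(\theta_{n-1}^{-1}-1)(x_n-x_{n-1}),\\ x_{n+1}=w_n-\beta_n\big(\nabla\Phi(w_n)+\sqrt{t_n}\,\nabla\Psi(w_n)\big).\end{cases}\tag{13}$$
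*Then $x_n\to x^*$ strongly, and*
$$\|x_n-x^*\|\le C(1+l)M_\beta(l)^{24}\Big(\|x_1-x^*\|+\frac{\|\nabla\Phi(x^*)\|}\delta\Big),\tag{14}$$
*where $C$ depends only on $\{\beta_n\}$ and $\Lambda$.*

*Proof.* Assume that $\Phi(x^*)=0$, and put $e_n=\|x_n-x^*\|$ and $D=e_1+\|\nabla\Phi(x^*)\|/\delta$. Strong convexity gives
$$\Phi(x)\ge\langle\nabla\Phi(x^*),x-x^*\rangle+\tfrac\delta2\|x-x^*\|^2\ge\tfrac\delta2\big[(\|x-x^*\|-D)^2-D^2\big].\tag{15}$$
We shall use the following consequence twice:
$$\limsup\Phi(u_n)\le0\ \text{ and }\ \Psi(u_n)\to0\quad\text{imply}\quad u_n\to x^*.\tag{16}$$
Indeed, such a sequence is bounded and its weak cluster points lie in $\Omega$. Thus $\liminf\langle\nabla\Phi(x^*),u_n-x^*\rangle\ge0$, and the first inequality in (15) gives $u_n\to x^*$.

Put
$$H_n=\Phi+\sqrt{t_n}\,\Psi,\qquad\eta_n=-\min\big(\Phi+\tfrac12\sqrt{t_n}\,\Psi\big).$$
The sequence $\{\eta_n\}$ is nonincreasing and lies in $[0,\delta D^2/2]$. Since $t_n\to\infty$, the minimizers in its definition satisfy the hypotheses of (16). Hence $\eta_n\to0$.

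By definition, $H_n+\eta_n\ge\frac12\sqrt{t_n}\,\Psi\ge0$. With $r=t_n/t_{n-1}$, we have $H_n-H_{n-1}=(\sqrt r-1)\sqrt{t_{n-1}}\,\Psi$ and $2(\sqrt r-1)\le r-1$. Therefore
$$H_n+\eta_n\le r(H_{n-1}+\eta_{n-1}),\qquad1-\theta_n\le(1-\theta_n/3)^3=r^{-3}.\tag{17}$$

Since $n\beta_n^2\to0$ and $t_n\le1+n$, there is $N_0\ge1$, depending only on $\{\beta_n\}$ and $\Lambda$, such that $\beta_n\sqrt{t_n}\,\Lambda\le\frac12$ for $n>N_0$. Let $N_1$ be the number of indices with $\beta_nl>\frac12$, and let $N=\max\{N_0,N_1\}$.

First we prove convergence. Define $\hat x_n$ by
$$x_{n+1}=(1-\theta_n)x_n+\theta_n\hat x_{n+1}\qquad(n\ge0).$$
Then $w_n=(1-\theta_n)x_n+\theta_n\hat x_n$. For $n>N$, Lemma 2.5 applies to $H_n$ with $u=(1-\theta_n)x_n+\theta_nx^*$. By convexity and $H_n(x^*)=0$, it gives
$$t_n^2H_n(x_{n+1})+\tfrac12\|\hat x_{n+1}-x^*\|^2\le(1-\theta_n)t_n^2H_n(x_n)+\tfrac12\|\hat x_n-x^*\|^2.$$
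Set
$$E_n=t_n^2\big(H_n(x_{n+1})+\eta_n\big)+\tfrac12\|\hat x_{n+1}-x^*\|^2.$$
Adding $t_n^2\eta_n$ to the preceding inequality and using (17), we obtain
$$E_n\le E_{n-1}+\theta_nt_n^2\eta_n\le E_{n-1}+3(t_n^2-t_{n-1}^2)\eta_n\qquad(n>N).\tag{18}$$
Thus $E_n=o(t_n^2)$, so $H_n(x_{n+1})+\eta_n\to0$. By (16), $x_n\to x^*$.

Next we prove (14). Below, $C$ denotes constants depending only on $\{\beta_n\}$ and $\Lambda$. Let $\bar e_n=\max\{D,e_1,\dots,e_n\}$. Since $\{\theta_n\}$ is nonincreasing, the inertial coefficient in (13) lies in $[0,1]$, and so $\|w_n-x^*\|\le3\bar e_n$. As $\|\nabla\Phi(x^*)\|\le lD$, we get
$$\bar e_{n+1}\le4(1+\beta_nl)(1+\beta_n\sqrt{t_n}\,\Lambda)\,\bar e_n.$$
Let $p_n=(1+\beta_n^2l^2)^{1/2}$. The factor on the right is at most $Cp_n$ for $n\le N_0$. For $N_0<n\le N$ we have $p_n^2>\frac54$, so the factor is at most $6\sqrt2\,p_n\le p_n^{21}$. Hence
$$\bar e:=\bar e_{N+1}\le CM_\beta(l)^{21}D.\tag{19}$$

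Smoothness gives $H_N(x_{N+1})+\eta_N\le(2l+\Lambda t_N)\bar e^2$, and the definition of $\hat x_{N+1}$ gives $\|\hat x_{N+1}-x^*\|\le3\bar e/\theta_N$. Moreover, $1/\beta_N\le\max\{2l,1/\beta_{N_0}\}$. Since $M_\beta(l)^2\ge(5/4)^{N_1}$, we also have $t_N\le1+N\le CM_\beta(l)^2$. Consequently
$$E_N\le C(1+l)t_N^3\bar e^2\le C(1+l)M_\beta(l)^6\bar e^2.\tag{20}$$

Now let $n>N$. By (18), $E_k\le E_N+\frac32\delta t_n^2D^2$ for $N<k\le n$. There are two cases.

If $\delta t_n^2\le1$, then $\|\hat x_{k+1}-x^*\|^2\le2E_N+3D^2$ for these $k$. The point $x_{n+1}$ is a convex combination of $x_{N+1}$ and these points $\hat x_{k+1}$.

If $\delta t_n^2>1$, then $\Phi(x_{n+1})\le E_n/t_n^2\le\delta(E_N+\frac32D^2)$. By (15), $(e_{n+1}-D)^2\le2E_N+4D^2$.

In both cases $e_{n+1}\le3\bar e+\sqrt{2E_N}$. Together with (19) and (20), this proves (14). $\square$

**Theorem 4.2.** *For a regular majorant $M$, the following are equivalent.*

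*(a) $\displaystyle\int_1^\infty\frac{\log M(l)}{l^{3/2}}\,dl=\infty$.*

*(b) For some sequence $\{\beta_n\}$, algorithm (13) converges strongly to $x^*$ on every problem of this subsection and satisfies*
$$\sup_n\|x_n-x^*\|\le CM(l)\Big(\|x_1-x^*\|+\frac{\|\nabla\Phi(x^*)\|}\delta\Big),$$
*where $C$ depends only on $M$ and $\Lambda$.*

*(c) Statement (c) of Theorem 3.4 holds for the operators $F=\nabla\Phi$.*

*Proof.* Lemma 2.7 with $\sigma=\frac12$, $q=24$ and Theorem 4.1 show that (a) implies (b). For $f_i=g_i=0$ and $T_i=I$, algorithm (13) is oblivious, so (b) implies (c). Theorem 3.3 with $\sigma=\frac12$ shows that (c) implies (a). $\square$

**Remark 4.3.** With $\beta_n=(n+1)^{-2}$, algorithm (13) has overshoot $\exp(O(\sqrt l))$ and uses none of $l$, $\delta$, $\|T_i\|$. Algorithm (5) with nonincreasing steps cannot achieve this, even for $\Phi(x)=l|x|^2/2$. Indeed, by (10) its overshoot is at least $2^{\nu(l)}$, where $\nu(l)=\#\{n:\beta_nl\ge3\}$, and
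$$\int_1^\infty\nu(l)\,l^{-2}\,dl=\tfrac13\sum\beta_n=\infty.$$
We do not determine the threshold of (5) for gradients when the steps are not monotone.

### 4.2. Countably many constraints

Problem (1) and algorithm (5) can also be written with $m=\infty$, the conditions (iii) and (iv) being imposed for each $i$.

**Theorem 4.4.** *Let $m=\infty$. Fix the constants $L_i$ and the parameters of (5), with $\sup_i\gamma_i<1$. The algorithm is well defined and converges strongly to $x^*$, for every problem (1) with these constants and all initial points, if and only if*
$$\sum_{i=1}^\infty a_i(\lambda_{1,i}L_i)^2<\infty.$$

*Proof.* Suppose that the series diverges. Its terms with $\kappa_i<4$ have sum at most $16$, so there are infinitely many disjoint finite groups $\mathcal I_j$ as in Theorem 3.7. The construction given there yields $x_{n+1}\ge2^n$ for all $n$.

Suppose now that the series converges. Then $\Gamma<\infty$ and Lemma 3.1 holds with the same proof, so the series defining $y_n$ converges absolutely. For large $n$ we have $q_n^2\le1-\delta\beta_n$. Dividing (9) by $\Gamma_1\cdots\Gamma_n$ then shows that $\{x_n\}$ is bounded.

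Put $W_n=\|w_n-x^*\|$ and
$$\Delta_n=\sum_ia_i\big[(1+c_{n,i})W_n-\|v_{n,i}-x^*\|\big].$$
All terms are nonnegative, and $\|y_n-x^*\|^2\le(\Gamma_nW_n-\Delta_n)^2\le\Gamma_n^2W_n^2-\Delta_n^2$. Also
$$e_{n+1}^2\le q_n^2\|y_n-x^*\|^2-2\beta_n\langle Fx^*,x_{n+1}-x^*\rangle.$$
Hence, for some constant $C$ and all large $n$,
$$e_{n+1}^2\le(1-\delta\beta_n)e_n^2+\beta_n\xi_n+C(\Gamma_n-1),$$
where
$$\xi_n=\frac{C\varepsilon_n}{\beta_n}-\frac{\Delta_n^2}{2\beta_n}-2\langle Fx^*,x_{n+1}-x^*\rangle.$$
By Lemma 2.6 it suffices to prove that $\limsup\xi_n\le0$.

Suppose that $\xi_n\ge\epsilon>0$ along a subsequence. Along it $\Delta_n\to0$, and we may assume $w_n\rightharpoonup\bar x$. Fix $i$. The steps $\lambda_{n,i}$ decrease to a limit that is at least $\min\{\lambda_{1,i},\gamma_i/L_i\}$. The ratio $\chi\le\gamma_i\lambda_{n,i}/\lambda_{n+1,i}$ in (7) is therefore eventually bounded by a constant below $1$. Since $W_n-\|v_{n,i}-x^*\|\to0$, inequalities (6) and (7) show that $r_{n,i}$, $z_{n,i}-w_n$, $u_{n,i}-w_n$ and $v_{n,i}-w_n$ all tend to zero.

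We have
$$\frac{z_{n,i}-v_{n,i}}{\lambda_{n,i}}\in(A_i+B_i)u_{n,i},\qquad\frac{r_{n,i}}{s_{n,i}}\in G_i(T_iw_n-r_{n,i}).$$
The graphs of these maximal monotone operators are sequentially closed in the weak–strong topology. As $i$ was arbitrary, $\bar x\in\Omega$.

Finally, $\|v_{n,i}-w_n\|\le(2+\kappa_i^2)\sup_kW_k$, so dominated convergence gives $y_n-w_n\to0$. Thus $x_{n+1}\rightharpoonup\bar x$, and along the subsequence
$$\limsup\xi_n\le-2\langle Fx^*,\bar x-x^*\rangle\le0.$$
This contradiction completes the proof. $\square$
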